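# Certifying the *n* Best Hypotheses Simply by Using Monotone Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Scheffer and Wrobel (2002) asserts that their sequential sampling algorithm GSS returns $n$ hypotheses such that, with probability at least $1-\delta$, no other hypothesis exceeds any of them in utility by more than $\varepsilon$. We show that this is false for the algorithm as printed: there is a counterexample with three hypotheses and four database items. We repair the algorithm in two places and prove the full guarantee, with the same $\varepsilon$ and $\delta$, the same class of utility functions and the same worst-case sample size. Neither repair suffices alone. The proof takes less than a page and uses one extremal choice, one monotone quantity and one union bound. We also show that if only the confidence levels are corrected, the best possible guarantee has $n\varepsilon$ in place of $\varepsilon$.

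**Keywords:** Sequential sampling, racing, subset selection, confidence bounds.

## 1. Introduction

A discovery algorithm that reads only a sample of a database should say how much can be lost by ignoring the rest. Sequential methods fix the acceptable loss beforehand and let the observations decide when to stop (Wald, 1947). In a race (Maron and Moore, 1994), all hypotheses are evaluated on one growing sample, and each leaves as soon as its confidence interval settles its status.

Scheffer and Wrobel (2002) designed such a procedure, GSS, for finding $n$ approximately best hypotheses under any utility function that admits a confidence bound. Their main result, which we call *the original theorem* (their Theorem 4), asserts its correctness. Their proof carries three loop invariants through five cases and then bounds two error probabilities.

That proof has two gaps. First, a union bound treats the number of surviving hypotheses as fixed, although it depends on the sample. To our knowledge, this objection is due to Riondato and Vandin (2018). Second, one of the invariants is not preserved: the tolerance $\varepsilon$ can be spent again at every output, even when all confidence intervals are correct. We have not seen this gap reported.

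Each gap yields a counterexample, so the original theorem cannot be proved literally. What we prove is its entire conclusion for a repaired algorithm that still outputs and discards hypotheses early. The repair also makes the proof short, because it ensures that the threshold for an output never rises.

Section 2 defines the problem, and Section 3 presents the algorithm and its guarantee. Section 4 instantiates the confidence bound and gives the counterexamples. Section 5 discusses related results. The complete proof of the guarantee is in Appendix A.

## 2. The Approximate *n*-Best Hypotheses Problem

Let $D$ be a database and $H$ a finite set of hypotheses, and let $f(h)$ be the utility of $h$ on $D$. Fix $1\le n<|H|$, $\varepsilon>0$ and $0<\delta\le1$. The next two definitions are those of Scheffer and Wrobel.

**Definition 1 (Approximate solution)** *A set $G\subseteq H$ of size $n$ is an $\varepsilon$-solution if*

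$$f(r)\le f(g)+\varepsilon\qquad\text{for all } g\in G \text{ and } r\in H\setminus G. \tag{1}$$

Items $q_1,q_2,\dots$ are drawn independently and uniformly from $D$. We write $Q_m=(q_1,\dots,q_m)$, and $\hat f(h,Q_m)$ for the estimate of $f(h)$ computed from this sample.

**Definition 2 (Utility confidence bound)** *A function $E$ is a utility confidence bound if, for every fixed $h\in H$, $m\ge1$ and $0<\alpha\le1$,*

$$\Pr\big[\,|\hat f(h,Q_m)-f(h)|>E(m,\alpha)\,\big]\le\alpha. \tag{2}$$

*It vanishes if, for every $\alpha$, it takes arbitrarily small values as $m$ varies.*

We may also use bounds $E_h(m,\alpha)$ that satisfy Equation 2 but depend on $h$ and on $Q_m$. By default $E_h=E$. Nothing is assumed about the form of $f$ or $\hat f$, or about the dependence between estimates.

As in GSS, let $M$ be the least positive integer with $E\big(M,\frac{\delta}{2|H|}\big)\le\frac\varepsilon2$. We assume that $M$ exists, which is the case whenever $E$ vanishes.

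## 3. The Monotone GSS Algorithm

The algorithm (Table 1) maintains a set $A$ of *active* hypotheses and the number $k$ of outputs still due. Each active hypothesis has an interval $[L(h),U(h)]$. In round $i$, the intervals are updated using the half-widths

$$e_i(h)=E_h\Big(i,\frac{\delta}{2M|H|}\Big)\quad\text{for } i<M,\qquad e_M(h)=\frac\varepsilon2. \tag{3}$$

**Definition 3 (Leaders, followers and bar)** *The $k$ top-ranked active hypotheses are the leaders. The other active hypotheses are the followers. The bar $u$ is the largest current value of $U$ among the followers, or $-\infty$ if there are none.*

**Table 1: Monotone GSS**

---

1. **Let** $A=H$, $k=n$, and $U(h)=\infty$ for all $h\in H$.
2. **For** $i=1,\dots,M$:
   - (a) Draw $q_i$.
   - (b) **For** each $h\in A$, set $L(h)=\hat f(h,Q_i)-e_i(h)$ and replace $U(h)$ by $\min\{U(h),\ \hat f(h,Q_i)+e_i(h)\}$.
   - (c) Rank $A$ by decreasing $U$, breaking ties arbitrarily.
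   - (d) **While** one of the following rules applies, apply one:
     - i. **If** a leader $h$ has $L(h)\ge u-\varepsilon$, **Then Output** $h$, delete it from $A$ and decrement $k$. **Stop** if $k=0$.
     - ii. **If** a follower $h$ has $U(h)\le L(h')$ for every leader $h'$, **Then Discard** $h$ by deleting it from $A$.

---

Rules i and ii are the output and discard tests of GSS. In our notation, the printed GSS differs from Table 1 in two respects.

- **Ranking.** GSS sets $U(h)$ afresh in every round to the estimate plus the half-width, and it ranks by the estimate.
- **Confidence levels.** Let $H_i$ be the active set at the start of round $i$. GSS uses the half-widths $E_h\big(i,\frac{\delta}{2M|H_i|}\big)$. Once $E\big(i,\frac{\delta}{2|H_i|}\big)\le\frac\varepsilon2$, or no followers remain, it exits and outputs all leaders. Table 1 uses $|H|$ for $|H_i|$, and its round $M$ takes the place of this final step.

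As in the original proof, we take deletions in GSS to be immediate and its half-widths to be positive, so that it never discards a leader.

**Theorem 4** *For every utility function and all confidence bounds as in Section 2, the set $G$ returned by Monotone GSS satisfies*

$$\Pr\Big[\exists h\in H\setminus G:\ f(h)>\min_{g\in G}f(g)+\varepsilon\Big]\le\delta. \tag{4}$$

Appendix A contains the proof.

**Theorem 5 (Termination)** *Monotone GSS always stops after at most $M$ queries, having output exactly $n$ hypotheses.*

**Proof.** Only followers are discarded, so there are always $k$ leaders. In round $M$ the intervals have length at most $\varepsilon$, so every leader satisfies $L(h)\ge U(h)-\varepsilon\ge u-\varepsilon$. Step 2d therefore continues until $k=0$. ∎

Let GSS$_0$ denote the printed GSS with the single change that $|H|$ replaces $|H_i|$ in all confidence levels. It has a weaker guarantee, which we prove in Appendix B.

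**Theorem 6** *With probability at least $1-\delta$, GSS$_0$ returns an $n\varepsilon$-solution.*

## 4. Instantiations

Theorem 4 applies to any valid confidence bound. We describe the simplest instantiation, and then use it to show that the printed algorithm needs repair.

### 4.1 Instance-Averaging Functions

Suppose that each item gives each hypothesis a score, and that $f(h)$ and $\hat f(h,Q_m)$ are the mean scores over $D$ and $Q_m$. If the scores of $h$ lie in an interval of length $\Lambda$, the inequality of Hoeffding (1963) states that, for $x>0$,

$$\Pr\big[\,|\hat f(h,Q_m)-f(h)|>x\,\big]\le 2\exp(-2mx^2/\Lambda^2). \tag{5}$$

This gives $M=\big\lceil \frac{2\Lambda^2}{\varepsilon^2}\ln\frac{4|H|}{\delta}\big\rceil$, the worst-case sample size obtained by Scheffer and Wrobel.

If every score of every $h$ lies within $\rho$ of $f(h)$, then so does every sample mean. Together with Equation 5 for $\Lambda=2\rho$, this shows that

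$$B_\rho(m,\alpha)=\rho\,\min\Big\{1,\sqrt{\tfrac2m\ln\tfrac2\alpha}\Big\} \tag{6}$$

is a utility confidence bound. It is positive, vanishing and nonincreasing in both arguments.

### 4.2 Negative Results

The first example refutes the original theorem. It also shows that correcting the confidence levels is not enough.

**Theorem 7** *There is an instance-averaging problem with $|H|=3$, $|D|=4$ and $n=2$ on which, for every $\delta$, both GSS and GSS$_0$ fail to return an $\varepsilon$-solution with probability at least $1/16$.*

**Proof.** Let $\varepsilon=10$ and take the following scores.

| | $d_1$ | $d_2$ | $d_3$ | $d_4$ | utility $f$ |
|---|---|---|---|---|---|
| $a$ | 14 | 14 | 0 | 0 | 7 |
| $b$ | 9 | 23 | 9 | 23 | 16 |
| $c$ | 11 | 11 | 25 | 25 | 18 |

Every score is within 7 of its mean, so we may take $E=B_7$. We have $E(m,\alpha)=7>\varepsilon/2$ for $m\le3$ and $\alpha\le1/4$. Hence in the first two rounds all half-widths are 7, and the exit test on $E$ is not met. With probability $1/16$, the first two items are $d_1,d_2$, in this order.

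*Round 1.* The intervals of $a,b,c$ are $[7,21]$, $[2,16]$, $[4,18]$. The leaders are $a$ and $c$, and $u-\varepsilon=6$. So $a$ is output and $c$ is not. Nothing is discarded.

*Round 2.* The intervals of $b,c$ are $[9,23]$, $[4,18]$. The leader is $b$, and $u-\varepsilon=8$. So $b$ is output.

The result is $G=\{a,b\}$, but $f(c)=18>17=f(a)+\varepsilon$. ∎

Every interval in this run contains the true utility, so the run locates an error in the deterministic part of the original proof. Invariant (I3) there says that at most $k$ active hypotheses exceed any given output by more than $\varepsilon$. In Case (1), it is carried over to earlier outputs without argument, although $k$ has just decreased. Here it fails for $a$ when $b$ is output.

The cause is that the bar rose from 16 to 18. Monotone GSS retains $U(b)=16$ and keeps $c$ as the leader. Without this memory, the loss can recur at every output.

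**Theorem 8** *For every $n$, $\varepsilon$ and $\delta$, there is a problem on which GSS and GSS$_0$ always omit a hypothesis whose utility exceeds that of a returned one by $n\varepsilon$. Thus the factor $n$ in Theorem 6 is best possible.*

**Proof.** Let $\rho=n\varepsilon$, $H=\{h_0,\dots,h_n\}$ and $f(h_j)=\rho+j\varepsilon$. Definition 2 permits any estimator. For $i\le n$, let $\hat f(h_j,Q_i)$ be $f(h_j)+\rho$ if $j=i-1$, and $f(h_j)-\rho$ otherwise. For $i>n$, let it be exact. Then $E(m,\alpha)=\rho\min\{1,(n+1)/m\}$ is a vanishing confidence bound.

Suppose round $i\le n$ starts with $h_0,\dots,h_{i-2}$ output and the rest active. The only follower is $h_i$, and $u=f(h_i)$. We have $L(h_{i-1})=u-\varepsilon>0$, while every other leader has $L\le0$. So exactly $h_{i-1}$ is output, and nothing is discarded. By induction $G=\{h_0,\dots,h_{n-1}\}$, and $f(h_n)-f(h_0)=n\varepsilon$. ∎

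Finally, correcting the ranking alone is not enough either.

**Theorem 9** *There is an instance-averaging problem with $\delta=1/20$ on which GSS fails with probability greater than $\delta$. The same holds for Monotone GSS if $|H_i|$ replaces $|H|$ in Equation 3.*

**Proof.** Let $n=10^9$, $\varepsilon=5$, $H=\{b,h_1,\dots,h_n\}$ and $D=\{1,\dots,n\}\times\{-1,1\}^2$. On item $(j,s,t)$, let $b$ score $4+4t$, let $h_j$ score $10-8s$, and let every other $h_l$ score $10+4s$. Then $f(b)=4$, and $f(h_l)=10$ for all $l$.

Define $E=\min\{4,B_8\}$ for $\alpha\ge10^{-6}$, and $E=B_8$ otherwise. To verify Equation 2, we need only show that an error above 4 has probability at most $10^{-6}$. For $b$, such an error is impossible. For $h_l$, it requires an item with first coordinate $l$, so its probability is at most $m/n\le10^{-6}$ when $m\le1000$. When $m>1000$, Equation 5 bounds it by $2e^{-m/8}<10^{-6}$.

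Since $\ln(4|H|/\delta)<26$ and $8\sqrt{52/1000}<\varepsilon/2$, we have $M\le1000$. With probability $(1-1/n)/16>\delta$, the first two items have the form $(j,1,1)$ and $(j',-1,1)$ with $j'\ne j$. In these two rounds $E\ge4>\varepsilon/2$, so the exit test on $E$ is not met.

*Round 1.* The confidence level is below $10^{-6}$, so the half-width is 8. The intervals are $[-6,10]$ for $h_j$, $[0,16]$ for $b$, and $[6,22]$ for the other $n-1$ hypotheses. The follower is $h_j$, and $u-\varepsilon=5$. The other $n-1$ hypotheses are output, while $b$ and $h_j$ remain active.

*Round 2.* The level is now $\delta/(4M)>10^{-6}$, so the half-width is 4. The intervals are $[0,8]$ for $h_j$ and $[4,12]$ for $b$. Since $u-\varepsilon=3$, the leader $b$ is output.

The omitted $h_j$ has $f(h_j)=10>f(b)+\varepsilon$. No upper bound increased, and the two rankings agree, so both algorithms make these same decisions. ∎

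## 5. Discussion and Related Results

The problem, the two tests and the division of $\delta$ into two halves come from Scheffer and Wrobel (2002). Our other ingredients also have precedents. Keeping the best confidence bound seen so far is a standard device, used for stopping rules by Mnih et al. (2008) and for selection races by Heidrich-Meisner and Igel (2009). Decreasing upper bounds appear in the top-$k$ algorithm NRA of Fagin et al. (2003), and Oettershagen (2026) ranks by upper bounds to certify an exact top-$k$ set. Tolerances that add up over successive eliminations, much as in Theorem 6, occur in the analysis of Thananjeyan et al. (2021).

The closest short argument we know is the correctness proof for LUCB (Kalyanakrishnan et al., 2012). It compares the lower bounds of the chosen hypotheses with the upper bounds of all the others at a single stopping time. Equation 7 below extends this comparison to irrevocable decisions made at different times. What we add is that a monotone bar, together with Lemma 10, permits this extension at no loss in $\varepsilon$.

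Kaufmann and Kalyanakrishnan (2013) also study races with early acceptance. Their criterion asks only that each returned hypothesis be at most $\varepsilon$ below the $n$-th best. This is weaker than Equation 1: the incorrect answer in Theorem 7 satisfies it. We know of no earlier valid proof of Equation 4 for a procedure that allows the full tolerance $\varepsilon$ at every early output.

The repair has a cost. Intervals no longer narrow merely because hypotheses have left the race, so an individual run may be longer than under GSS, although the worst case $M$ is unchanged. Also, our counterexamples refute the original theorem in its stated generality. They do not decide whether the printed algorithm happens to be correct for a particular conservative bound, such as the untruncated Hoeffding bound.

## Appendix A. Proof of Theorem 4

Regard $q_1,\dots,q_M$ as drawn in advance, so that every estimate is defined whether or not the algorithm computes it. We first prove Equation 1 under two assumptions, and then bound the probability that they fail.

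**(A1)** $|\hat f(h,Q_i)-f(h)|\le E_h\big(i,\frac{\delta}{2M|H|}\big)$ for all $h\in H$ and $1\le i\le M$.

**(A2)** $|\hat f(h,Q_M)-f(h)|\le\frac\varepsilon2$ for all $h\in H$.

Under these assumptions, $L(h)\le f(h)\le U(h)$ throughout the run. Let $r$ be a hypothesis of greatest utility in $H\setminus G$. If there are several, choose one that stays active longest. It suffices to prove Equation 1 for this $r$.

**Lemma 10** *If $g\in G$ and $f(g)<f(r)$, then $r$ is still active when $g$ is output.*

**Proof.** Suppose that $r$ is discarded earlier. By rule ii, each of the $k$ leaders at that moment has utility at least $f(r)$. Each also stays active longer than $r$, so by the choice of $r$ each belongs to $G$. Only $k$ outputs remain, so $g$ is one of these leaders. Hence $f(g)\ge f(r)$, a contradiction. ∎

Next, *the bar never rises*. It is the $(k+1)$-st largest value of $U$ on $A$, or $-\infty$ if $|A|=k$. Steps 2b and 2c leave $A$ and $k$ unchanged and raise no value of $U$. Step 2d changes no value of $U$ and creates no new follower.

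Now take $g\in G$. We may assume $f(g)<f(r)$. Let $u$ be the bar when $g$ is output. By Lemma 10, $r$ is active at that moment. It is a follower then or later, namely when it is discarded or, failing that, when the last leader is output. Let $u'$ be the bar at this second moment. Reading $U(r)$ at the second moment and $L(g)$ at the first, we obtain

$$f(r)\ \le\ U(r)\ \le\ u'\ \le\ u\ \le\ L(g)+\varepsilon\ \le\ f(g)+\varepsilon. \tag{7}$$

Finally, by Equation 2, the choice of $M$ and the union bound, the probability that (A1) or (A2) fails is at most

$$M|H|\cdot\frac{\delta}{2M|H|}+|H|\cdot\frac{\delta}{2|H|}=\delta. \tag{8}$$

This proves Theorem 4. ∎

## Appendix B. Proof of Theorem 6

GSS$_0$ stops by round $M$ with exactly $n$ outputs. By Equation 8, it suffices to argue under (A1) and (A2). Treat the outputs of the final step as made one at a time.

Whenever $g$ is output, every current follower $h$ satisfies

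$$f(h)\le f(g)+\varepsilon. \tag{9}$$

For rule i, this follows from (A1). In the final step, either there are no followers, or $i=M$ and $\hat f(h,Q_M)\le\hat f(g,Q_M)$, so it follows from (A2).

Choose $r$ as in Appendix A. Lemma 10 still holds, since its proof does not depend on how the hypotheses are ranked. We show by induction on $k$ that a hypothesis $g$ that is output when there are $k$ leaders satisfies $f(r)\le f(g)+k\varepsilon$.

By Lemma 10, we may assume that $r$ is active at that moment. If $r$ is a follower, as it must be when $k=1$, then Equation 9 suffices. If $r$ is a leader, then one of the $k$ leaders is never returned, so some current follower $h$ is output later, when there are at most $k-1$ leaders. The induction hypothesis and Equation 9 give

$$f(r)\le f(h)+(k-1)\varepsilon\le f(g)+k\varepsilon. \tag{10}$$

Since $k\le n$, the theorem follows. ∎
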